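# RANDOM IMPUTATION WITHOUT COMPLETE RECORDS: THE RANK COLLAPSE OF THE STOCHASTIC EM ALGORITHM

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the stochastic EM (SEM) algorithm for a centred $d$-variate normal sample of size $N\ge d$ in which no record is complete. We assume that each set of variables shown by a record is spanned by the records that show it. For almost all data, this is equivalent to boundedness of the likelihood. Let $r$ be the largest number of entries in a record. From every starting point, almost surely, exactly $d-r$ eigenvalues of the SEM variance matrix tend to zero, at explicit exponential rates that do not depend on the observed values. So SEM has no stationary distribution on the parameter space, even when the maximum likelihood estimate is unique and nonsingular. If all records have $r$ entries, SEM converges pointwise to a random rank $r$ completion of the data. With $M$ imputations per record, the smallest eigenvalue collapses within $e^{O(M)}$ iterations, and this order is attained when EM converges to a nonsingular, linearly attracting fixed point.

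*Keywords:* STOCHASTIC EM; MISSING DATA; ERGODICITY; LYAPUNOV EXPONENTS; MODEL COLLAPSE

## RÉSUMÉ

Nous étudions l'algorithme SEM pour un échantillon gaussien sans observation complète, de taille au moins égale à la dimension. Sous une condition de rang qui équivaut, pour presque toutes les données, à une vraisemblance bornée, la matrice de variance dégénère presque sûrement. Le nombre de valeurs propres qui subsistent est le plus grand nombre de variables observées ensemble. Les autres décroissent à des vitesses explicites.

## 1. Introduction

The SEM algorithm replaces the E-step of EM (Dempster, Laird, Rubin (1977)) by a random imputation of the missing values. Its output is meant to be the stationary distribution of the resulting Markov chain. Celeux and Diebolt (1988), hereafter CD88, leave the existence of this distribution to be checked model by model. They consider two incomplete bivariate normal samples, and both contain complete records.

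Many samples contain none. In a split questionnaire (Raghunathan, Grizzle (1995)), nobody answers every question, although every pair of questions may be answered by many people. The likelihood can then be perfectly regular. Where does the SEM sequence go?

We show that, under a spanning condition on the data, it loses one dimension after another until the longest records have no freedom left to be imputed. The cause is local. If the current variance in some direction is a small number $\lambda$, the observed values add only $O(\lambda^2)$ to the next one. Meanwhile the imputation noise multiplies it by a factor whose logarithm has negative mean. The main difficulty is global: we must rule out that the eigenvalues which should collapse escape to infinity instead.

Section 2 presents the model and the algorithm. Subsection 3.1 reviews earlier work, and Subsection 3.2 states the results. Section 4 proves the main theorem. Section 5 treats the waiting time for the collapse and the effect of complete records. Section 6 gives two illustrations.

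## 2. Presentation of the model and of the algorithm

### 2.1. *The incomplete normal sample*

A centred normal distribution on $\mathbb R^d$, with unknown positive definite variance matrix $\Sigma$, is fitted to $N$ records. The data are fixed, and nothing is assumed about how they arose. All probabilities refer to the imputations.

Record $j$ shows a nonempty set $O_j$ of variables. Let $x_j\in\mathbb R^d$ be this record with its missing entries set to 0. Let $L_j$ be the span of the missing coordinate axes, and $A_j=x_j+L_j$. A *completion* is a family $(y_j)$ with $y_j\in A_j$, and its *matrix* is $N^{-1}\sum_jy_jy_j^T$. Put
$$r=\max_j\#O_j,\qquad k=d-r,\qquad b=N^{-1}\sum_j|x_j|^2 .$$
Thus $\dim L_j\ge k$ for all $j$. We write $\lambda_1\ge\dots\ge\lambda_d$ for eigenvalues, $\Sigma_O$ for a principal submatrix, and $K_j$ for $(\Sigma_{O_j})^{-1}$ padded with zeros.

*Assumptions:*

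(A1) $N\ge d$.

(A2) For each $j$, the records $i$ with $O_i\supseteq O_j$, restricted to $O_j$, span $\mathbb R^{O_j}$.

(A3) No record is complete, that is, $r<d$.

Let $c>0$ be the smallest eigenvalue of the matrices $N^{-1}\sum_{i:O_i\supseteq O_j}(x_ix_i^T)_{O_j}$. The matrix $\Sigma$ of any completion satisfies
$$\Sigma_{O_j}\succeq cI\ \text{ for all } j,\qquad\text{hence}\qquad\lambda_r(\Sigma)\ge c.\tag{2.1.1}$$

For almost all data, (A2) is equivalent to boundedness of the likelihood. Indeed, under (A2), minus twice the loglikelihood is, up to a constant,
$$\sum_j\{\log\det\Sigma_{O_j}+x_j^TK_jx_j\}\ \ge\ \sum_j\{\log\det\Sigma_{O_j}+c\operatorname{tr}(\Sigma_{O_j})^{-1}\},$$
which is bounded below. If (A2) fails, it fails for some set $O=O_j$ that is maximal under inclusion. For almost all data, there is then a unit vector $v$ with support exactly $O$ and orthogonal to the records that show $O$. The likelihood tends to infinity along $I-(1-\varepsilon)vv^T$ as $\varepsilon\to0$.

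### 2.2. *The SEM algorithm*

The iteration $\Sigma_n\to\Sigma_{n+1}$ is:

*S-step:* draw the $y_j^{n+1}$ independently from $\mathcal N(0,\Sigma_n)$ conditioned on $A_j$.

*M-step:* let $\Sigma_{n+1}$ be the matrix of this completion.

The EM operator is $T(\Sigma)=E(\Sigma_{n+1}\mid\Sigma_n=\Sigma)$. We write $\mathcal F_n$ for the history up to iteration $n$.

Under (A1) and (A2), every $\Sigma_n$ is a.s. nonsingular. To see this, take a completion whose span $F$ has maximal dimension, and suppose $F\ne\mathbb R^d$. By (A1), some $y_j$ lies in the span of the others. Maximality gives $L_j\subset F$. By (A2), $F$ projects onto $\mathbb R^{O_j}$, so $F=\mathbb R^d$, a contradiction. The determinant is therefore a nonzero polynomial on the space of completions, on which the S-step has a positive density.

### 2.3. *General features of the S-step*

Given $\Sigma_n=\Sigma$, we have $y_j^{n+1}=m_j+\xi_j$, where
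$$m_j=\Sigma K_jx_j,\qquad\xi_j\sim\mathcal N(0,C_j),\qquad C_j=\Sigma-\Sigma K_j\Sigma\preceq\Sigma .$$
Put $\|u\|_\Sigma^2=u^T\Sigma^{-1}u$. For this norm, $m_j$ is the point of $A_j$ nearest to the origin, and $\xi_j$ is a standard Gaussian vector of $L_j$. We call $\Sigma^{-1/2}y$ the *standardized coordinates* of $y$.

For $n\ge1$ we have $\sum_j\|m_j\|_\Sigma^2\le\sum_j\|y_j^n\|_\Sigma^2=Nd$. Computing $\operatorname{tr}(\Sigma_n^{-1}\Sigma_{n+1})$ gives
$$\Sigma_{n+1}\preceq\rho_n\Sigma_n,\qquad\rho_n=d+N^{-1}\sum_j\|\xi_j\|_\Sigma^2 .\tag{2.3.1}$$
The variable $\rho_n$ is independent of $\mathcal F_n$ and distributed as $d+\chi^2_q/N$, where $q=\sum_j\dim L_j$. In particular, a.s., $\rho_n\le n$ for all large $n$.

## 3. Convergence properties of SEM

### 3.1. *Earlier results*

CD88 obtain ergodicity and a Gaussian limit for a bivariate sample in which one variable is always observed. Nielsen (2000) develops the general large-sample theory under ergodicity and tightness conditions. For Bayesian data augmentation with incomplete multivariate data, Li, Qin and Jones (2022) give conditions for geometric ergodicity with monotone patterns, and for Harris ergodicity otherwise. That algorithm is known to break down when the posterior is improper (Hobert, Casella (1996)).

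The closest results concern the case where nothing at all is observed. A normal distribution repeatedly refitted to its own samples collapses to a point (Shumailov et al. (2023), Alemohammad et al. (2023)). Bertrand et al. (2024) and Suresh, Thangaraj and Khandavally (2024) give rates. That recursion is a product of independent Gaussian matrices, whose Lyapunov exponents were computed by Newman (1986). Mixing in complete real observations can prevent the collapse (Bertrand et al. (2024), Turgeman, Tirer (2026)).

In our setting the real observations are kept at every step, and they may identify $\Sigma$. The successive factors are dependent, and their laws involve the data. We know of no earlier determination of the limiting rank or of the rates. We borrow two ideas: the square root in Lemma 1 is used for the case without data by Bertrand et al. (2024), and the averaging over a compact space in Lemma 3 follows Furstenberg and Kifer (1983).

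### 3.2. *The collapse theorem*

For $1\le i\le d$, put
$$\gamma_i=E\log(\chi^2_{N-i+1}/N)<0 .$$
For fixed $i$, we have $\gamma_i\sim-i/N$ as $N\to\infty$.

**Theorem 1**

*Suppose (A1)-(A3) hold, and let $\Sigma_0$ be any positive definite matrix. Then, almost surely:*

*(i) $\lambda_r(\Sigma_n)\ge c$ for all $n\ge1$, and*
$$\lim_{n\to\infty}\frac1n\log\lambda_i(\Sigma_n)=\gamma_i\qquad\text{for } i=r+1,\dots,d .$$

*(ii) The span of the $r$ leading eigenvectors of $\Sigma_n$ converges exponentially fast to a random subspace $W$.*

*(iii) If $\#O_j=r$, then $y_j^n$ converges to the unique point of $A_j\cap W$. If all records have $r$ entries, $\Sigma_n$ converges to a matrix of rank $r$ with range $W$.*

*Moreover:*

*(iv) Every nonempty open set of $r$-dimensional subspaces contains $W$ with positive probability. This probability is arbitrarily close to 1 for suitable $\Sigma_0$.*

*In particular, SEM has no stationary distribution on the positive definite matrices.*

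*Remarks:*

(i) The observed values affect neither the limiting rank nor the rates. The pattern of missing entries affects them only through $r$.

(ii) CD88 describe SEM as an algorithm that does not converge pointwise and that forgets its starting point. When all records have the same length $r<d$, both properties are reversed.

(iii) When the records have unequal lengths, we make no claim that the $r$ leading eigenvalues stay bounded. The proof does not need this.

**Corollary**

*Let the mean be unknown as well, with empty records allowed. Suppose that $N\ge d+1$, that $r<d$, and that (A2) holds with "affinely span" in place of "span". Then a.s. exactly $d-r$ eigenvalues of $\Sigma_n$ tend to zero, and*
$$n^{-1}\log\lambda_i(\Sigma_n)\to E\log(\chi^2_{N-i}/N),\qquad r<i\le d .$$
*If all records have $r$ entries, the mean and the variance matrix converge a.s.*

The case $r=0$ is the classical collapse recalled above.

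Now suppose that each record is imputed $M$ times, as in Monte Carlo EM (Wei, Tanner (1990)). This is SEM for the sample repeated $M$ times. Theorem 1 applies with $MN$ in place of $N$, so no fixed $M$ prevents the collapse. It does postpone it.

**Theorem 2**

*Suppose (A1)-(A3) hold. Fix $\Sigma_0$ and $\varepsilon>0$. With $M$ imputations per record, let $\tau_M$ be the last $n$ such that $\lambda_d(\Sigma_n)\ge\varepsilon$, or 0 if there is none.*

*(i) There is $a<\infty$ such that $P(\tau_M\le e^{aM})\to1$ as $M\to\infty$.*

*(ii) Suppose that EM, started at $\Sigma_0$, converges to a matrix $\hat\Sigma$ with $\lambda_d(\hat\Sigma)>\varepsilon$, at which the Jacobian of $T$ has spectral radius less than 1. Then there is $a'>0$ such that $P(\tau_M\ge e^{a'M})\to1$.*

Thus a run can look stationary for a very long time although no stationary distribution exists.

## 4. Proof of Theorem 1

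In this section $n\ge1$ and $1\le s\le k$. Let $t_n$ be the sum of the $s$ smallest eigenvalues of $\Sigma_n$. Let $\Pi_n$ be the orthogonal projector on the span of the corresponding eigenvectors, ties being broken measurably.

### 4.1. *An eigenvalue tends to zero or to infinity*

**Lemma 1**

*There are $\eta>0$ and $\theta\in(0,1)$ such that $E(\sqrt{t_{n+1}}\mid\mathcal F_n)\le\theta\sqrt{t_n}$ whenever $\sqrt{t_n}\le\eta$.*

*Proof:* Ky Fan's minimum principle gives $t_{n+1}\le\operatorname{tr}(\Pi_n\Sigma_{n+1})$. By (2.1.1),
$$|\Pi_nm_j|=|\Pi_n\Sigma_nK_jx_j|\le t_n|x_j|/c .$$
Minkowski's inequality yields
$$\sqrt{t_{n+1}}\le\frac{\sqrt b}{c}\,t_n+\Big(N^{-1}\sum_j|\Pi_n\xi_j|^2\Big)^{1/2}.$$
The last term is a convex function of the $\Pi_n\xi_j$, whose variance matrices are at most $\Pi_n\Sigma_n\Pi_n$. Adding independent centred Gaussian vectors to reach that matrix can only increase its expectation. This expectation is therefore at most $\theta_0\sqrt{t_n}$, with
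$$\theta_0=\max_wE\Big(\sum_{i=1}^sw_i\chi^2_{N,i}/N\Big)^{1/2}.$$
Here $w$ ranges over probability vectors and the $\chi^2_{N,i}$ are independent. By the strict Jensen inequality and compactness, $\theta_0<1$. Take $\theta=(1+\theta_0)/2$ and $\eta=c(1-\theta_0)/(2\sqrt b)$. ∎

Let $\nu$ be the first $i\ge n$ with $\sqrt{t_i}>\eta$. The process $\theta^{-i}\sqrt{t_i}$, stopped at $\nu$, is a nonnegative supermartingale. Hence $t_i$ decays exponentially on $\{\nu=\infty\}$, and
$$P(\nu<\infty\mid\mathcal F_n)\le\frac{\sqrt{t_n}}\eta,\qquad E\Big(\sum_{n\le i<\nu}\sqrt{t_i}\ \Big|\ \mathcal F_n\Big)\le\frac{\sqrt{t_n}}{1-\theta}.\tag{4.1.1}$$

**Lemma 2**

*For each $\varepsilon>0$ there is $\delta>0$ such that $P(t_{n+1}\le\varepsilon t_n\mid\mathcal F_n)\ge\delta$ for all $n\ge1$.*

*Proof:* Given $N+1$ subspaces of dimension $s$, there is a subspace $V$ of dimension $s$ whose orthogonal projector $P_V$ is injective on each of them. By compactness, $V$ can be chosen so that $|u|\le\beta|P_Vu|$ on each of them, with $\beta$ depending only on $d$, $N$ and $s$.

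Work in standardized coordinates. Apply this to the subspace $L$ that corresponds to the range of $\Pi_n$, and to an $s$-dimensional subspace of each $L_j$. We obtain $u_j\in L_j$ with
$$P_V(m_j+u_j)=0,\qquad|u_j|\le\beta\sqrt{Nd}.$$
For $\alpha>0$, the event that $|\xi_j-u_j|\le\alpha$ for all $j$ has probability at least some $\delta(\alpha)>0$. On this event, the new matrix $S$ satisfies $v^TSv\le\alpha^2|v|^2$ for $v\in V$. For $u\in L$ and $v=P_Vu$, the Cauchy-Schwarz inequality gives
$$u^TS^{-1}u\ge\frac{(u^Tv)^2}{v^TSv}\ge\frac{|v|^2}{\alpha^2}\ge\frac{|u|^2}{(\alpha\beta)^2}.$$
In the original coordinates, it follows that $u^T\Sigma_{n+1}^{-1}u\ge|u|^2/\{(\alpha\beta)^2t_n\}$ on the range of $\Pi_n$. By the minimax principle, $t_{n+1}\le s(\alpha\beta)^2t_n$. Choose $\alpha$ accordingly. ∎

By Lemma 2 and (4.1.1), the conditional probability that $(t_i)$ decays exponentially is bounded below whenever $t_n$ is below any given level. Lévy's zero-one law gives the following alternative:
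$$\text{a.s., }\lambda_{d-s+1}(\Sigma_n)\text{ tends either to 0 exponentially fast, or to }\infty.\tag{4.1.2}$$

For $0\le s\le k$, let $\mathcal E_s$ be the event that exactly $s$ eigenvalues tend to zero. By (2.1.1), these events partition the sample space. On $\mathcal E_s$, the eigenvalue $\lambda_{d-s}(\Sigma_n)$ tends to infinity a.s. if $s<k$, and it is at least $c$ if $s=k$.

For a unit vector $v$ in the range of $\Pi_n$, (2.3.1) gives
$$\lambda_{d-s}(\Sigma_{n+1})\,|(I-\Pi_{n+1})v|^2\le v^T\Sigma_{n+1}v\le\rho_nt_n .$$
The two projectors have the same rank, so
$$\|\Pi_{n+1}-\Pi_n\|^2\le\rho_nt_n/\lambda_{d-s}(\Sigma_{n+1}).\tag{4.1.3}$$
Hence, on $\mathcal E_s$, $\Pi_n$ converges exponentially fast to a projector $\Pi$. We put $W=\ker\Pi$. On $\mathcal E_0$ we put $\Pi_n=0$ and $W=\mathbb R^d$.

It remains mainly to exclude $\mathcal E_s$ for $s<k$. For this we must show that $W$ is in general position with respect to the $L_j$.

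### 4.2. *Growth rates of the precision matrix*

We use the same letter for a subspace and for a matrix whose columns form an orthonormal basis of it. Put
$$D_n(U)=\det(U^T\Sigma_n^{-1}U),\qquad\Lambda_s=-(\gamma_{d-s+1}+\dots+\gamma_d).$$
Call a subspace $L$ *collapsing* if the smallest eigenvalue of $L^T\Sigma_n^{-1}L$ tends to infinity.

We shall use the inequality of Carbery and Wright (2001). If $Q\ne0$ is a polynomial of degree at most $m$ in any number of independent standard Gaussian variables, then
$$P\{|Q|\le\varepsilon(EQ^2)^{1/2}\}\le\kappa m\,\varepsilon^{1/m},\tag{4.2.1}$$
where $\kappa$ is a universal constant.

**Lemma 3**

*Let $L$ and $U$ be fixed subspaces of dimension $s$. Almost surely on the event that $L$ is collapsing,*
$$\lim n^{-1}\log D_n(L)=\Lambda_s,\qquad\liminf n^{-1}\log D_n(U)\ge\Lambda_s .$$

*Proof:*

*Step 1: a compact space of samples.* Let $\mathcal X$ be the set of families $\omega=(L_j',y_j')_{j\le N}$, where $L_j'$ is a subspace with the dimension of $L_j$, and $\sum_jy_j'y_j'^T=NI$. This set is compact.

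Let $(S_i)$ be the SEM chain for the records $y_j'+L_j'$, started at $S_0=I$. It is a.s. nonsingular, because $(y_j')$ is a nonsingular completion. Define
$$X_\ell(\omega,U)=\log\det(U^TS_\ell^{-1}U),\qquad g_\ell(\omega,U)=EX_\ell(\omega,U).$$
SEM commutes with linear changes of coordinates. Put $\omega_n=(\Sigma_n^{-1/2}L_j,\Sigma_n^{-1/2}y_j^n)_j$ and $U_n=\Sigma_n^{-1/2}U$. Given $\mathcal F_n$, the increment $\log D_{n+\ell}(U)-\log D_n(U)$ has the law of $X_\ell(\omega_n,U_n)$.

As in (2.3.1), $S_1\preceq\rho I$ with $\rho$ distributed as $d+\chi_q^2/N$. So the eigenvalues of $S_1$ lie between $\rho^{1-d}\det S_1$ and $\rho$. Now $\det S_1$ is a polynomial of degree at most $2d$ in Gaussian variables. Its mean is positive and continuous in $\omega$, hence bounded below on $\mathcal X$. By (4.2.1), $X_1$ is bounded in $L^2$, uniformly in $(\omega,U)$. The same holds for $X_\ell$, which is a sum of $\ell$ such increments.

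Realize all these chains with the same standard Gaussian vectors, taking the noise to be $C_j^{1/2}$ times such a vector. Then $X_\ell$ is a.s. continuous at each given $(\omega,U)$. By uniform integrability, $g_\ell$ is continuous.

*Step 2: samples with a common missing subspace.* Suppose that an $s$-dimensional subspace $L'$ is contained in every $L_j'$. We claim that
$$g_1(\omega,L')=\Lambda_s,\qquad g_\ell(\omega,U)\ge\ell\Lambda_s-\kappa_1\quad\text{for all }\ell\text{ and }U,\tag{4.2.2}$$
where $\kappa_1$ does not depend on $\ell$, $\omega$ or $U$.

Take orthonormal coordinates $(w,z)\in\mathbb R^{d-s}\times\mathbb R^s$ with $L'=\{w=0\}$. Describe $\mathcal N(0,S_i)$ by $w\sim\mathcal N(0,\Gamma_i)$ and $z\mid w\sim\mathcal N(B_iw,\Omega_i)$. No record constrains $z$. So the imputations of $w$ form a chain on their own, and $z$ is simulated from the current regression. Least squares theory gives
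$$B_{i+1}=B_i+\Omega_i^{1/2}G_i(N\Gamma_{i+1})^{-1/2},\qquad\Omega_{i+1}=\Omega_i^{1/2}H_i\Omega_i^{1/2}/N,$$
with $B_0=0$ and $\Omega_0=I$. Here $G_i$ is a standard Gaussian matrix, and $H_i$ is a standard $s\times s$ Wishart matrix with $N-d+s$ degrees of freedom. These matrices are independent of each other and of the whole $w$-chain. Bartlett's decomposition gives $E\log\det\Omega_\ell=-\ell\Lambda_s$. Since $X_\ell(\omega,L')=-\log\det\Omega_\ell$, the first claim follows.

Split $U$ into its blocks $U_w$ and $U_z$. The quadratic form of $S_\ell^{-1}$ is
$$w^T\Gamma_\ell^{-1}w+(z-B_\ell w)^T\Omega_\ell^{-1}(z-B_\ell w).$$
Therefore
$$X_\ell(\omega,U)\ge-\log\det\Omega_\ell+\log\Delta^2,\qquad\Delta=\det(U_z-B_\ell U_w).$$
Condition on the $w$-chain and on all the $H_i$, and write $E'$ for the conditional expectation. Then $\Delta$ is a polynomial of degree at most $s$ in the $G_i$.

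A determinant is linear in each row, and the rows of a standard Gaussian matrix $G$ are independent and centred. Hence $E\det(A-\Omega^{1/2}GR)=\det A$ for fixed $A$, $R$ and nonsingular $\Omega$. Integrating out $G_{\ell-1},\dots,G_1$ and using Jensen's inequality, we get
$$E'\Delta^2\ge E'\det(U_z-G_0R)^2,\qquad R=(N\Gamma_1)^{-1/2}U_w .$$
Expand the determinant of $U_z-G_0R=(I,\,-G_0)\binom{U_z}{R}$ by the Cauchy-Binet formula. The maximal minors of $(I,-G_0)$ are, up to sign, the distinct square minors of $G_0$, including the empty one. They are orthogonal in $L^2$ and have second moments at least 1. Hence
$$E'\Delta^2\ge\det(U_z^TU_z+R^TR)\ge\{N\max(1,\|\Gamma_1\|)\}^{-s}.$$
By (4.2.1), $E'\log\Delta^2$ is at least $\log E'\Delta^2$ minus a constant that depends only on $s$. Since $\|\Gamma_1\|\le\rho$, the second claim follows.

*Step 3: averaging.* The $\|\cdot\|_{\Sigma_n}$-distance from a vector $u$ to $L_j$ is $(u^TK_ju)^{1/2}\le|u|/\sqrt c$. If $L$ is collapsing, this is $o(\|u\|_{\Sigma_n})$ uniformly in $u\in L$. So every limit point of $(\omega_n,\Sigma_n^{-1/2}L)$ is of the kind treated in Step 2. By continuity,
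$$g_1(\omega_n,\Sigma_n^{-1/2}L)\to\Lambda_s,\qquad\liminf_ng_\ell(\omega_n,U_n)\ge\ell\Lambda_s-\kappa_1 .$$
The strong law for $L^2$-bounded martingale differences gives the first assertion. Applied along each residue class modulo $\ell$, it gives
$$\liminf n^{-1}\log D_n(U)\ge\Lambda_s-\kappa_1/\ell .$$
Let $\ell\to\infty$. ∎

### 4.3. *The limiting subspace is in general position*

**Lemma 4**

*For each fixed subspace $U$ of dimension $s$, we have $U\cap W=\{0\}$ a.s. on $\mathcal E_s$.*

*Proof:* Let $p_n$ be the product of the $s$ largest eigenvalues of $\Sigma_n^{-1}$. The Cauchy-Binet formula in an eigenbasis gives
$$\det(U^T\Pi_nU)\le\frac{D_n(U)}{p_n}\le\det(U^T\Pi_nU)+\frac{\lambda_{d-s+1}(\Sigma_n)}{\lambda_{d-s}(\Sigma_n)}.\tag{4.3.1}$$
On $\mathcal E_s$, one of the finitely many coordinate subspaces $L$ of dimension $s$ is complementary to $W$. It is collapsing, since $u^T\Sigma_n^{-1}u\ge|\Pi_nu|^2/t_n$. Lemma 3 and (4.3.1), applied to $L$, show that $n^{-1}\log p_n\to\Lambda_s$.

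If $U\cap W\ne\{0\}$, then $\det(U^T\Pi U)=0$, and the right side of (4.3.1) decays exponentially. This gives $\limsup n^{-1}\log D_n(U)<\Lambda_s$, which contradicts Lemma 3. ∎

### 4.4. *End of the proof*

*The number of vanishing eigenvalues.* Let $0\le s<k$, and fix an $s$-dimensional subspace of each $L_j$. By Lemma 4, on $\mathcal E_s$ and for large $n$, the projector $\Pi_n$ maps each of these subspaces onto its range, with a bounded inverse. So $A_j\cap\ker\Pi_n$ contains a point $a_{j,n}$ that stays bounded. This is also true for $s=0$. Therefore
$$\|m_j\|^2_{\Sigma_n}\le\|a_{j,n}\|^2_{\Sigma_n}\le|a_{j,n}|^2/\lambda_{d-s}(\Sigma_n)\to0 .$$

In standardized coordinates, $m_j$ is orthogonal to $L_j$, and $C_j$ is the projector on $L_j$. Thus $\|m_j\|_{\Sigma_n}\le1$ implies $m_jm_j^T+C_j\preceq\Sigma_n$. When this holds for all $j$, we get $E(\Sigma_{n+1}\mid\mathcal F_n)\preceq\Sigma_n$.

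Start $\operatorname{tr}\Sigma_n$ at a fixed time, and stop it when some $\|m_j\|_{\Sigma_n}$ first exceeds 1. The result is a nonnegative supermartingale, so it is a.s. bounded. On $\mathcal E_s$, for a late enough starting time, it is never stopped. This contradicts $\lambda_{d-s}(\Sigma_n)\to\infty$. Hence $P(\mathcal E_k)=1$, which proves (ii).

From now on, $\Pi_n$ and $t_n$ refer to $s=k$.

*The rates.* By Lemma 4, a.s. every coordinate subspace of dimension $k$ is complementary to $W$. So every coordinate subspace $L$ of dimension $s\le k$ is collapsing, and $n^{-1}\log D_n(L)\to\Lambda_s$.

The sum of these $D_n(L)$ is the $s$th elementary symmetric function of the eigenvalues of $\Sigma_n^{-1}$. It lies between $1$ and $\binom ds$ times the product of the $s$ largest of them. Consequently
$$n^{-1}\log(\lambda_{d-s+1}\cdots\lambda_d)(\Sigma_n)\to\gamma_{d-s+1}+\dots+\gamma_d,\qquad1\le s\le k.$$
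Taking differences proves (i).

*The imputations.* If $\#O_j=r$, then $L_j$ is complementary to $W$, and $A_j\cap W$ is a single point $y_j^\infty$. We have $|\Pi_ny_j^n|^2\le Nt_n\to0$ and $\Pi_ny_j^\infty\to0$. Since $y_j^n-y_j^\infty\in L_j$, it follows that $y_j^n\to y_j^\infty$. With (2.1.1), this proves (iii).

*The support of $W$.* The $r$-dimensional subspaces $W_0$ with $W_0+L_j=\mathbb R^d$ for all $j$ are dense. Each contains a completion, whose matrix has range $W_0$ by (2.1.1).

If the first SEM completion is near this one, then $t_1$ is small and $\ker\Pi_1$ is near $W_0$. By (4.1.1) and (4.1.3), $P(\nu<\infty\mid\mathcal F_1)$ and $E(\sum_{1\le n<\nu}\|\Pi_{n+1}-\Pi_n\|\mid\mathcal F_1)$ are both $O(\sqrt{t_1})$. So $W$ is near $W_0$ with conditional probability close to 1.

Such first completions have positive probability from any $\Sigma_0$. We may also take the matrix of one of them as $\Sigma_0$. This proves (iv). ∎

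*Proof of the Corollary:* Add to each record an observed coordinate $y_0=1$. Put
$$\Xi=\begin{pmatrix}1&\mu^T\\ \mu&\Sigma+\mu\mu^T\end{pmatrix}.$$
The law $\mathcal N(0,\Xi)$ conditioned on $y_0=1$ is $\mathcal N(\mu,\Sigma)$, and the two M-steps agree. Theorem 1 therefore applies to $(\Xi_n)$, with $d+1$ and $r+1$ in place of $d$ and $r$.

The matrix $\Sigma_n^{-1}$ is the restriction of $\Xi_n^{-1}$ to $\{y_0=0\}$. By interlacing, all but $k$ of its eigenvalues are at most $1/c$. For $s\le k$, the product of its $s$ largest eigenvalues is at most the same product for $\Xi_n^{-1}$. It is at least $\det(L^T\Xi_n^{-1}L)$ for an $s$-dimensional coordinate subspace $L\subset\{y_0=0\}$. These two bounds have the same exponential rate, which gives the stated limits. The last assertion follows from (iii). ∎

## 5. Waiting time and complete records

### 5.1. *Proof of Theorem 2*

(i) The constants $b$ and $c$ do not change when the sample is repeated. Below, $\kappa$ denotes constants that do not depend on $M$.

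Put $u_n=\lambda_d(\Sigma_n)^{1/2}$, and let $v$ be a corresponding unit eigenvector. Since $\|K_j\|\le1/\max(c,u_n^2)$, we have $|v^Tm_j|\le|x_j|\min(u_n^2/c,1)$. The variance of $v^T\xi_j$ is at most $u_n^2$. As in Lemma 1, for $n\ge1$,
$$u_{n+1}\le\sqrt b\,\min(u_n^2/c,1)+u_nZ_n,\tag{5.1.1}$$
where $Z_n$ is independent of $\mathcal F_n$ and distributed as $(\chi^2_{MN}/MN)^{1/2}$.

We use two elementary facts. First, $1-EZ_n$ is of order $1/M$. Second, rescaling the chi-squared density shows that
$$P(Z_n\le1-h)\ge e^{-\kappa(1+Mh^2)},\qquad0\le h\le1/2 .$$

Fix an integer $i_0\ge\max(6,\sqrt b,\sqrt b/c)$. Let $i\ge i_0$ and suppose $Z_n\le1-3/i$. Then (5.1.1) gives
$$u_n\le i^2\ \Rightarrow\ u_{n+1}\le(i-1)^2,\qquad\quad u_n\le i^{-2}\ \Rightarrow\ u_{n+1}\le(i+1)^{-2}.$$
By Lemma 2, the chain passes in one step from $u_n\le i_0^2$ to $u_{n+1}\le i_0^{-2}$ with probability at least $\delta^M$. Indeed, the vectors chosen in the proof of that lemma serve for all $M$ copies of the records.

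Now follow the levels
$$M^2,\ (M-1)^2,\ \dots,\ i_0^2,\ i_0^{-2},\ (i_0+1)^{-2},\ \dots,\ M^{-2}.$$
Since $\sum i^{-2}<\infty$, there is a constant $a_0$ with the following property. From any state with $u_n\le M^2$, the chain reaches $\{u\le M^{-2}\}$ within $2M$ steps with probability at least $e^{-a_0M}$.

By (5.1.1), $\sup_{n\ge1}Eu_n=O(M)$. Consider $\lceil e^{2a_0M}\rceil$ times spaced $2M$ apart. By Markov's inequality, with probability $1-O(1/M)$ at least half of them satisfy $u_n\le M^2$. Hence, with probability tending to 1, the chain reaches $\{u\le M^{-2}\}$ before time $e^{3a_0M}$.

Finally, (5.1.1) makes $(u_n)$ a supermartingale as long as it is below $c(1-EZ_n)/\sqrt b$, a level of order $1/M$. Starting from $u\le M^{-2}$, it ever exceeds this level with probability $O(1/M)$. For large $M$ this level is below $\sqrt\varepsilon$, and (i) follows.

(ii) In a suitable norm, there is a closed ball $B\subset\{\lambda_d>\varepsilon\}$, centred at $\hat\Sigma$, that $T$ maps into a smaller concentric ball. EM enters the interior of $B$ after a fixed number of steps. By the law of large numbers, so does SEM, with probability tending to 1.

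Given $\Sigma_n\in B$, the matrix $\Sigma_{n+1}$ is the average of $M$ i.i.d. matrices with mean $T(\Sigma_n)$. Their entries have an exponential moment bounded uniformly on $B$. By Bernstein's inequality, the chain leaves $B$ in one step with probability at most $\kappa e^{-2a'M}$, for some $a'>0$. A union bound gives (ii). ∎

### 5.2. *Samples with complete records*

For a class of patterns that includes all bivariate samples, (A3) is exactly what causes the loss of ergodicity.

**Proposition**

*Suppose (A1) and (A2) hold, and the sets of missing variables of any two records are equal or disjoint. If some record is complete, SEM is geometrically ergodic. Otherwise it has no stationary distribution on the positive definite matrices.*

*Proof:* The second assertion is part of Theorem 1. If some record is complete, then $\Sigma_n\succeq cI$ for $n\ge1$.

Let variable $i$ be missing in a nonempty set $J$ of records. These records all show the same set $O$, and $\#J<N$. Let $z$ be column $i$ of the current completed table, and $h$ its orthogonal projection on the span of the columns in $O$. The imputation in record $j\in J$ has mean $h_j$ and variance $\sigma_i^2=|z-h|^2/N$. The new column $z'$ therefore satisfies
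$$E(|z'|^2\mid\mathcal F_n)\le\sum_{j\notin J}z_j^2+|h|^2+\#J\,\sigma_i^2\le\sum_{j\notin J}z_j^2+|z|^2-\sigma_i^2 .$$
Let $\sigma$ be the sum of the $\sigma_i^2$. Summing over the columns gives
$$E(\operatorname{tr}\Sigma_{n+1}\mid\mathcal F_n)\le b+\operatorname{tr}\Sigma_n-\sigma/N .\tag{5.2.1}$$

On the other hand, $m_j-x_j=-C_j\Sigma_n^{-1}x_j$ and $\operatorname{tr}C_j\le\sigma$. Hence $|m_j-x_j|^2\le\sigma|x_j|^2/c$, and
$$E(\operatorname{tr}\Sigma_{n+1}\mid\mathcal F_n)\le b+(1+b/c)\,\sigma .\tag{5.2.2}$$
Multiply (5.2.1) by $\alpha=N(1+b/c)$ and add (5.2.2). We obtain
$$E(\operatorname{tr}\Sigma_{n+1}\mid\mathcal F_n)\le\frac{\alpha}{\alpha+1}\operatorname{tr}\Sigma_n+b .$$
The sets $\{\Sigma\succeq cI,\ \operatorname{tr}\Sigma\le R\}$ are compact, and the density of the next completion is positive and jointly continuous. So each of these sets satisfies a one-step minorization. A geometric drift towards such sets implies geometric ergodicity (Meyn, Tweedie (1993), Theorem 15.0.1). ∎

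## 6. Illustrations

### 6.1. *Murray's sample, with and without its complete records*

The centred bivariate sample of Murray (1977), simulated in CD88, has four complete records $(\pm1,\pm1)$. It also has four values $2,2,-2,-2$ of each variable observed alone. The Proposition proves the ergodicity that the simulations suggested.

Now delete the four complete records. The likelihood no longer involves the covariance, and both variances have maximum likelihood estimate 4. By Theorem 1, the imputed points converge to a random line $y_2=ty_1$. The correlation tends to $\pm1$, and the small eigenvalue has exponent $E\log(\chi^2_7/8)\approx-0.283$. The variances converge to
$$2(1+t^{-2})\qquad\text{and}\qquad2(1+t^2),$$
where the law of $t$ has support $\mathbb R$. Even the identified parameters can thus end arbitrarily far from their estimates.

### 6.2. *A regular trivariate sample*

Table 1 repeats Murray's four complete records on each pair of three variables. Asterisks denote missing values.

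*Table 1: twelve records, none complete.*

| Variable | | | | | | | | | | | | |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| 1 | 1 | 1 | −1 | −1 | 1 | 1 | −1 | −1 | * | * | * | * |
| 2 | 1 | −1 | 1 | −1 | * | * | * | * | 1 | 1 | −1 | −1 |
| 3 | * | * | * | * | 1 | −1 | 1 | −1 | 1 | −1 | 1 | −1 |

Up to a constant, minus twice the loglikelihood is $4\sum_O\{\log\det\Sigma_O+\operatorname{tr}(\Sigma_O)^{-1}\}$, where $O$ ranges over the three pairs. Its unique minimizer is $\Sigma=I$. The Jacobian of EM at this point has eigenvalues $1/3$ and $2/3$, so the problem is entirely regular for EM.

Yet SEM, even when started at $I$, converges a.s. to a matrix whose range is a random plane $a_1y_1+a_2y_2+a_3y_3=0$. The smallest eigenvalue has exponent $E\log(\chi^2_{10}/12)\approx-0.286$. The trace of the limit is
$$2+\frac13\sum_{i\ne l}\frac{a_l^2}{a_i^2}\ \ge\ 4,$$
whereas the maximum likelihood estimate has trace 3. By Theorem 2, using $M$ imputations from the same starting point postpones the collapse for a time exponential in $M$, but does not prevent it.
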